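# About the exponents for which the $\ell_p$-projection onto a cone has a convex kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a closed convex cone in $\mathbb R^n$ and ask for which $p\in(1,\infty)$ the $\ell_p$-projection onto it has a convex kernel. We give a necessary and sufficient condition, valid for every cone, in terms of its Euclidean Moreau decomposition. It follows that these exponents form a relatively closed interval containing $2$. For $n\ge3$ every such interval occurs. Polyhedral cones produce only four intervals, which are distinguished by a sign test. The kernel is convex for all $p$ exactly when the polar cone is defined by monomial inequalities. The interval property has a counterpart in $L^p$, but fails for the Schatten norms.

## 1. Introduction

A. B. Németh and S. Z. Németh [11] observed that a generalized projection $P$ onto a closed convex cone and its complement $I-P$ are mutually polar retractions, the range of $I-P$ being $\ker(P)=\{x:Px=0\}$. They asked when this kernel is convex.

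The question has been settled when the norm is fixed and convexity is required for all cones at once. Among uniformly convex and uniformly smooth spaces of dimension at least three, this requirement characterizes inner product spaces [10]; see also [9, 11]. For individual cones in $\ell_p$ there are examples of both kinds. Some cones have nonconvex kernels [7, 9], whereas the power cone of order $k$ has a convex kernel for certain rational exponents $p>2-1/k$ [11, Theorem 4].

The threshold $2-1/k$ suggests fixing the cone and moving the norm: **for which exponents $p$ does a given cone have a convex kernel?**

We answer this question for every closed convex cone in $\mathbb R^n$, with no assumption on its dimension, smoothness or position. In particular, a kernel which is convex for two exponents is convex for all exponents between them.

Section 2 fixes the terminology, and Section 3 defines the exponent set and computes it in examples. Section 4 shows that convexity need not be tested on the coordinate hyperplanes, where the duality map is singular. Section 5 proves the criterion and the interval theorem. Section 6 treats polyhedral cones, and Section 7 classifies the cones whose kernel is convex for every exponent. Section 8 deals with function spaces and matrix spaces.

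## 2. Terminology

We equip $\mathbb R^n$ with the standard basis $e^1,\dots,e^n$, the inner product $\langle\cdot,\cdot\rangle$ and the Euclidean norm $\|\cdot\|$. For $0<r<\infty$ put $\|x\|_r=(\sum_i|x_i|^r)^{1/r}$, and let $\|x\|_\infty=\max_i|x_i|$. The conjugate exponent of $r\ge1$ is $r'$.

Products, quotients, powers, absolute values and maxima $x\vee y$ of vectors are taken coordinatewise, and $\mathbf 1=(1,\dots,1)$. For a set $J$ of indices, $x_J=\pi_Jx\in\mathbb R^J$ is the corresponding part of $x$. The *sign pattern* of $x$ is $\operatorname{sgn}x\in\{-1,0,1\}^n$. An *open orthant* consists of all vectors with a given sign pattern without zeros, and its closure is a *closed orthant*.

The *polar* of a closed convex cone $\mathcal K$ is
$$\mathcal K^\circ=\{y:\langle y,x\rangle\le0,\ \forall x\in\mathcal K\}.$$
We have $\mathcal K^{\circ\circ}=\mathcal K$, and $\mathcal K$ is pointed if and only if $\mathcal K^\circ$ has interior points. Besides elementary convex geometry [13], Rademacher's theorem and Lebesgue's density theorem, we use the following classical facts.

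**Moreau's decomposition** (see [8]). *Let $P$ and $R$ be the Euclidean projections onto $\mathcal K$ and $\mathcal K^\circ$. Then $P+R=I$ and $\langle Px,Rx\rangle=0$. Both mappings are nonexpansive, and the function $\frac12\|Px\|^2=\frac12d(x,\mathcal K^\circ)^2$ has gradient $Px$.*

**Density of smooth points.** *Let $\mathcal C$ be a closed convex set with interior points. The points having a unique supporting hyperplane are dense in $\operatorname{bdr}\mathcal C$. If $z$ is such a point, $a$ is an outer normal at $z$ and $\langle a,v\rangle<0$, then $z+\varepsilon v\in\mathcal C$ for small $\varepsilon>0$.*

For $t>0$, the *Mazur map* is the homeomorphism
$$x\mapsto x^{[t]}=(\operatorname{sgn}x)\,|x|^t$$
of $\mathbb R^n$.

**Definition 1.** A set $\mathcal A$ is *$t$-convex* if $\mathcal A^{[t]}$ is convex. Equivalently, with any two points $x,y$ it contains the *$t$-segment*
$$m_t(x,y;\lambda)=\big((1-\lambda)x^{[t]}+\lambda y^{[t]}\big)^{[1/t]},\qquad 0\le\lambda\le1.$$

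We abbreviate $m_t(x,y;\frac12)$ to $m_t(x,y)$. For vectors with the same sign pattern we also define the $0$-segment $m_0(x,y;\lambda)=(\operatorname{sgn}x)|x|^{1-\lambda}|y|^\lambda$. Taylor's formula gives, for a real number $s\ne0$,
$$m_t(s-\varepsilon,s+\varepsilon)=s+\frac{t-1}{2s}\,\varepsilon^2+O(\varepsilon^4).\tag{1}$$

Since $s\mapsto s^{[t]}$ is increasing and multiplicative, we have the following.

**Assertion 1.** *Diagonal linear maps and the projections $\pi_J$ carry $t$-segments to $t$-segments. A halfspace $\{y:\alpha y_i\le\beta y_j\}$ is $t$-convex for every $t>0$.*

We may therefore *normalize* a given point, that is, apply an invertible diagonal map which makes its nonzero coordinates equal to $1$.

## 3. The exponent set: definition and examples

Let $\mathcal K\subseteq\mathbb R^n$ be a closed convex cone and $1<p<\infty$. Put
$$P^p_{\mathcal K}x=\operatorname{argmin}\{\|x-u\|_p:u\in\mathcal K\}.$$

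**Definition 2.** The *exponent set* of $\mathcal K$ is
$$E(\mathcal K)=\{p\in(1,\infty):\ker(P^p_{\mathcal K})\text{ is convex}\}.$$

By [11, Theorem 1], $p\in E(\mathcal K)$ means that $P^p_{\mathcal K}$ and $I-P^p_{\mathcal K}$ are mutually polar retractions on convex cones. Whenever $\mathcal K$ and $p$ are given, we write
$$\mathcal M=\mathcal K^\circ,\qquad t=\frac1{p-1}.$$
Note that $p<2$ corresponds to $t>1$. The next lemma is a special case of [5, Theorem 5].

**Lemma 1.** *We have $\ker(P^p_{\mathcal K})=\mathcal M^{[t]}$. Hence $p\in E(\mathcal K)$ if and only if $\mathcal M$ is $t$-convex.*

*Proof.* The differentiable convex function $u\mapsto\frac1p\|x-u\|_p^p$ attains its minimum over $\mathcal K$ at $0$ if and only if $\langle x^{[p-1]},u\rangle\le0$ for all $u\in\mathcal K$. ∎

**Remark 1.** Positive weights in the norm change the kernel only by an invertible diagonal map. Thus $E(\mathcal K)$ is the same for the weighted norms used in [11].

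**Example 1.** Let $\mathcal K=\{(u,s)\in\mathbb R^m\times\mathbb R:s\ge\|u\|_k\}$, where $m\ge2$ and $1\le k\le\infty$. By Lemma 1 the kernel is $\{(u,s):-s\ge\|u\|_{k'(p-1)}\}$. Hence
$$E(\mathcal K)=[2-1/k,\infty)\cap(1,\infty).$$
This is the computation of [11, Theorem 4] with signed powers. It shows that the threshold found there is exact.

**Example 2.** For $0\le\alpha\le1\le\beta\le\infty$ consider the closed convex cone
$$\mathcal M_{\alpha,\beta}=\{(u,s)\in\mathbb R^2_+\times\mathbb R:\ \|u\|_\beta\le s\le\|u\|_\alpha\},$$
where the upper bound is omitted if $\alpha=0$. Its Mazur image is given by the same formula with $\alpha/t$ and $\beta/t$. On $\mathbb R^2_+$ the function $\|\cdot\|_r$ is convex exactly for $r\ge1$, and concave exactly for $r\le1$. Hence $\mathcal M_{\alpha,\beta}$ is $t$-convex if and only if $\alpha\le t\le\beta$.

## 4. Crossing the coordinate hyperplanes

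In this section $\mathcal M$ is a closed convex cone and $t>0$. The *support* of $\mathcal M$ is the set of indices $i$ such that $y_i\neq0$ for some $y\in\mathcal M$. A point $z\in\mathcal M$ is *full* if $z_i\ne0$ for every $i$ in this support.

**Definition 3.** The cone $\mathcal M$ is *locally $t$-convex* if every full point has a neighbourhood $\mathcal U$ such that the $t$-segments joining points of $\mathcal M\cap\mathcal U$ lie in $\mathcal M$.

Nothing is required at the other points of $\mathcal M$. We will see that this condition nevertheless implies $t$-convexity.

The first step is a local form of the familiar description of the contractively complemented subspaces of $\ell_p$ [3]. Subalgebras appear in the same way in the work of Ohara and Ishi [12].

**Lemma 2.** *If $t\ne1$ and $\mathcal M\neq\{0\}$ is locally $t$-convex, then $\mathcal V=\operatorname{span}\mathcal M$ has a basis of vectors with pairwise disjoint supports.*

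*Proof.* Delete the coordinates outside the support of $\mathcal M$. Finitely many proper subspaces of $\mathcal V$ cannot cover the relative interior of $\mathcal M$. So this relative interior contains a full point, which we normalize to $\mathbf 1$. For $v\in\mathcal V$ and small $\varepsilon$, formula (1) gives
$$\mathcal V\ni m_t(\mathbf 1-\varepsilon v,\mathbf 1+\varepsilon v)=\mathbf 1+\tfrac{t-1}2\varepsilon^2v^2+O(\varepsilon^4).$$
Hence $v^2\in\mathcal V$. Thus $\mathcal V$ is a subalgebra containing $\mathbf 1$, and so it is spanned by the indicator vectors of the blocks of a partition. ∎

**Remark 2.** In the situation of Lemma 2, form $J$ by choosing one index from the support of each basis vector. Then $\mathcal V$ is defined by equations $y_i=c_iy_{j(i)}$, where $i\notin J$ and $j(i)\in J$. So $\mathcal V$ is $s$-convex for every $s>0$, and $\pi_J$ maps it isomorphically onto $\mathbb R^J$, preserving $s$-segments.

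We call $\pi_J\mathcal M$ the *reduced cone*. It is closed and has interior points. It is $s$-convex, or locally $s$-convex, exactly when $\mathcal M$ is. When passing to it, we leave aside the trivial case $\mathcal M=\{0\}$.

An open set $\mathcal G$ is *locally supported* at a boundary point $w$ if there is $a\ne0$ with $\langle a,x-w\rangle\le0$ for all $x\in\mathcal G$ near $w$. Since $\mathcal G$ is open, the inequality is then strict. The next lemma is Tietze's theorem (see [14]) with one exceptional point allowed. We recall the argument in order to include that point.

**Lemma 3.** *Let $\mathcal G\subseteq\mathbb R^n$ be open and connected. Suppose that it is locally supported at every boundary point, with the possible exception of $0$ if $n\ge3$. Then $\overline{\mathcal G}$ is convex.*

*Proof.* Let $[u,v]\cup[v,u']\subseteq\mathcal G$, and suppose that $\Delta=\operatorname{co}\{u,v,u'\}$ contains no exceptional point. We claim that $\Delta\subseteq\mathcal G$.

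Otherwise $\Delta$ is a nondegenerate triangle. The points of $\Delta\setminus\mathcal G$ farthest from the line $uu'$ form a compact subset of a parallel line. Let $w$ be the first point of this subset along that line. Consider a small open half-disc with centre $w$ and diameter on that line, lying in the plane of $\Delta$ on the side of $v$. It is contained in $\mathcal G$, and so is one open half of its diameter. Thus $w\in\operatorname{bdr}\mathcal G$. A locally supporting function $\langle a,\cdot-w\rangle$ is nonpositive on the closed half-disc, and hence vanishes on the diameter. This contradicts its strict negativity on $\mathcal G$ near $w$, and proves the claim.

Now join two given points of $\mathcal G$ by a polygonal path $v^0,\dots,v^k$ in $\mathcal G$. If $n\ge3$, an arbitrarily small perturbation of the vertices ensures that no triangle $v^0v^jv^{j+1}$ contains $0$. The claim and induction give $[v^0,v^k]\subseteq\mathcal G$. Passing to the limit, we conclude that $\overline{\mathcal G}$ is convex. ∎

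**Proposition 1.** *Every locally $t$-convex closed convex cone is $t$-convex.*

*Proof.* We may assume that $t\ne1$ and, by Remark 2, that $\mathcal M$ has interior points. We first show that
$$\operatorname{int}\mathcal M\cap\mathcal O\ \text{ is $t$-convex for every open orthant }\mathcal O.\tag{2}$$

The set $\mathcal G=(\operatorname{int}\mathcal M\cap\mathcal O)^{[t]}$ is open and connected. At a boundary point with a zero coordinate it is supported by a coordinate hyperplane. Any other boundary point $w$ is the image of a full boundary point of $\mathcal M$. The intersection of $\mathcal M^{[t]}$ with a small ball about $w$ is then convex, which gives a local support at $w$. By Lemma 3, $\overline{\mathcal G}$ is convex. Moreover $\mathcal G=\operatorname{int}\overline{\mathcal G}$, because $\mathcal G$ is the image of an open convex set under a homeomorphism of $\mathbb R^n$. This proves (2).

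Next we prove by induction on $n$ that every closed convex cone with interior points which satisfies (2) is $t$-convex. For $n\le2$ this follows from Assertion 1. Let $n\ge3$. By Lemma 3 it suffices to find a local support of $(\operatorname{int}\mathcal M)^{[t]}$ at $z^{[t]}$ for each $z\in\operatorname{bdr}\mathcal M\setminus\{0\}$.

Put $Z=\{i:z_i=0\}$, let $J\ne\emptyset$ be its complement, and normalize so that $z_J=\mathbf 1$. Adding a large multiple of $z$ to a point $y$ makes $y_J$ positive and leaves $y_Z$ unchanged. This operation preserves both $\mathcal M$ and $\operatorname{int}\mathcal M$.

*Case 1: $\pi_Z\mathcal M\ne\mathbb R^Z$.* The closed convex cone $\mathcal N=\overline{\pi_Z\mathcal M}$ differs from $\mathbb R^Z$, and $\operatorname{int}\mathcal N=\pi_Z(\operatorname{int}\mathcal M)$. For an open orthant $\mathcal O'$ of $\mathbb R^Z$, the preceding observation gives
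$$\operatorname{int}\mathcal N\cap\mathcal O'=\pi_Z\{y\in\operatorname{int}\mathcal M:\ y_Z\in\mathcal O',\ y_J>0\}.$$
So $\mathcal N$ satisfies (2). By induction $\mathcal N^{[t]}$ is a convex cone different from $\mathbb R^Z$, and hence lies in a halfspace $\langle b,\cdot\rangle\le0$. The vector $b$, extended by zeros, gives the required support.

*Case 2: $\pi_Z\mathcal M=\mathbb R^Z$, which includes $Z=\emptyset$.* Choose $a\in\mathcal M^\circ\setminus\{0\}$ with $\langle a,z\rangle=0$. Then $a_J\ne0$, since otherwise the nonzero functional $\langle a_Z,\cdot\rangle$ would be nonpositive on $\mathbb R^Z$.

Let $y\in\mathcal M$ with $y_J>0$. The $t$-segment from $z$ to $y$ lies in $\mathcal M$. Indeed, if $y\in\operatorname{int}\mathcal M\cap\mathcal O$ for an open orthant $\mathcal O$, then $z$ belongs to the closure of this $t$-convex set. The general case follows by approximating $y$. Consequently, as $\lambda\downarrow0$,
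$$0\ge\langle a,m_t(z,y;\lambda)\rangle=\lambda^{1/t}\langle a_Z,y_Z\rangle+\frac\lambda t\big\langle a_J,y_J^{[t]}\big\rangle+O(\lambda^2).$$

If $t<1$, the first term on the right is $o(\lambda)$. If $t>1$, it is the leading term, and so $\langle a_Z,y_Z\rangle\le0$. Since $y_Z$ can be any vector of $\mathbb R^Z$, this forces $a_Z=0$. In both cases we obtain
$$\big\langle a_J,y_J^{[t]}\big\rangle\le0=\big\langle a_J,z_J^{[t]}\big\rangle .$$
Thus $a_J$, extended by zeros, gives a local support at $z^{[t]}$. ∎

## 5. The criterion and the interval of exponents

Let $P$ and $R$ be the Euclidean projections onto $\mathcal K$ and $\mathcal M=\mathcal K^\circ$. They are differentiable almost everywhere. At a point $x$ of differentiability define two quadratic forms in $h\in\mathbb R^n$:
$$A(x,h)=\langle P'(x)h,R'(x)h\rangle,\qquad B(x,h)=\sum_{i:\,(Rx)_i\ne0}\frac{(Px)_i}{(Rx)_i}\,\big(R'(x)h\big)_i^2 .$$
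Neither depends on $p$. For $t\ge0$ consider the condition
$$A(x,h)\ge(t-1)B(x,h)\quad\text{for almost every $x$ and every $h$.}\tag{$C_t$}$$

**Lemma 4.** *Let $t\ge0$. If $\mathcal M$ contains the $t$-segment joining any two of its points with the same sign pattern, then $(C_t)$ holds.*

*Proof.* Let $x=a+y$ and $\tilde x=\tilde a+\tilde y$ be Moreau decompositions in which $y,\tilde y\in\mathcal M$ have the same sign pattern. Let $J=\{i:y_i\neq0\}$. The function $\lambda\mapsto\langle a,m_t(y,\tilde y;\lambda)\rangle$ is nonpositive and vanishes at $0$. Differentiating it at $0$ gives
$$\sum_{i\in J}a_iy_i\,\psi(\tilde y_i/y_i)\le0,$$
where $\psi(r)=(r^t-1)/t$ for $t>0$ and $\psi(r)=\log r$ for $t=0$. In both cases $\psi(1+s)=s+\frac{t-1}2s^2+O(s^3)$.

Interchange $x$ and $\tilde x$ and add the two inequalities. For fixed $x$ and $\tilde x\to x$ we get
$$\langle\tilde a-a,\tilde y-y\rangle\ge(t-1)\sum_{i\in J}\frac{a_i}{y_i}(\tilde y_i-y_i)^2-O(\|\tilde x-x\|^3).\tag{3}$$

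The sign pattern of $Rx$ divides $\mathbb R^n$ into finitely many Borel sets. Almost every $x$ is both a point of differentiability and a density point of the set containing it. For such an $x$ and any $h$, there are $h_\varepsilon\to h$, as $\varepsilon\downarrow0$, such that $\tilde x=x+\varepsilon h_\varepsilon$ lies in that set. Dividing (3) by $\varepsilon^2$ and passing to the limit gives $(C_t)$. ∎

**Lemma 5.** *If $t>0$ and $(C_t)$ holds, then $\mathcal M$ is locally $t$-convex.*

*Proof.* The coordinates outside the support of $\mathcal M$ have no effect on $R$, $A$ or $B$, so we delete them. Let $z\in\mathcal M$ have no zero coordinate, and let $\mathcal D$ be a closed ball with centre $z$ contained in an open orthant. Since $R$ is nonexpansive and fixes $z$, it maps $\mathcal D$ into itself. Put $\Phi(x)=\frac12\|Px\|^2$.

Let $x\in\mathcal D$ be a point of differentiability at which the inequality in $(C_t)$ holds for all $h$. Write
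$$a=Px,\qquad y=Rx,\qquad \dot a=P'(x)h,\qquad \dot y=R'(x)h.$$
Then $x=a+y$, $h=\dot a+\dot y$ and $\|\dot y\|\le\|h\|$. We have $\langle\dot a,h\rangle=\|\dot a\|^2+A(x,h)$ and
$$\frac{h_i^2}{x_i}-\frac{\dot y_i^2}{y_i}=\frac{\dot a_i(h_i+\dot y_i)}{x_i}-\frac{a_i\dot y_i^2}{x_iy_i}.$$
The denominators are bounded away from zero on $\mathcal D$. Hence $(C_t)$ gives, with constants $c_1,c$ depending only on $\mathcal D$ and $t$,
$$\begin{aligned}\langle P'(x)h,h\rangle-(t-1)\sum_i\frac{a_ih_i^2}{x_i}&\ge\|\dot a\|^2-c_1\|\dot a\|\,\|a\|\,\|h\|-c_1\|a\|^2\|h\|^2\\&\ge-c\,\|h\|^2\,\Phi(x).\end{aligned}\tag{4}$$

Let $\gamma:[0,1]\to\mathbb R^n$ be a $t$-segment with endpoints in $\mathcal M$. If these are close enough to $z$, then $\gamma$ lies in $\operatorname{int}\mathcal D$ and $c\|\gamma'\|^2\le1$. Since $\gamma^{[t]}$ is affine,
$$\gamma_i''=-(t-1)\,(\gamma_i')^2/\gamma_i.\tag{5}$$

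By Fubini's theorem, for almost every small $v\in\mathbb R^n$ the inequality (4) holds at $x=\gamma(\lambda)+v$ for almost every $\lambda$. Take such a $v$, and put $f_v(\lambda)=\Phi(\gamma(\lambda)+v)$ and $\mu_v=\max f_v$. The derivative $f_v'=\langle P(\gamma+v),\gamma'\rangle$ is Lipschitz. By (4) and (5),
$$f_v''\ge-\mu_v-c_2\|v\|\quad\text{almost everywhere},$$
where $c_2$ does not depend on $v$. The last term accounts for replacing $1/\gamma_i$ by $1/(\gamma_i+v_i)$. Comparison with a parabola yields
$$\mu_v\le\max\{f_v(0),f_v(1)\}+\tfrac18\big(\mu_v+c_2\|v\|\big).$$
Letting $v\to0$, we find $\max(\Phi\circ\gamma)\le\frac18\max(\Phi\circ\gamma)$. Thus $\Phi\circ\gamma=0$, that is, $\gamma$ lies in $\mathcal M$. ∎

**Theorem 1.** *Let $\mathcal K\subseteq\mathbb R^n$ be a closed convex cone and $1<p<\infty$. The following assertions are equivalent:*

1. *$P^p_{\mathcal K}$ and $I-P^p_{\mathcal K}$ are mutually polar retractions on convex cones.*
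2. *The intersection of $\ker(P^p_{\mathcal K})$ with each closed orthant is convex.*
3. *For almost every $x\in\mathbb R^n$ and every $h\in\mathbb R^n$,*
$$(p-1)\,A(x,h)+(p-2)\,B(x,h)\ge0 .$$

*Proof.* Assertion 3 is $(C_t)$ with $t=1/(p-1)$. The implication 1⇒2 is clear. In view of Lemma 1, the implication 2⇒3 follows from Lemma 4, and 3⇒1 follows from Lemma 5 and Proposition 1. ∎

**Theorem 2.** *For every closed convex cone $\mathcal K\subseteq\mathbb R^n$, the set $E(\mathcal K)$ is an interval which contains $2$ and is closed in $(1,\infty)$. If $n\ge3$, every such interval, including $\{2\}$, is the exponent set of some cone.*

*Proof.* The inequality in Theorem 1 is affine in $p$, so $E(\mathcal K)$ is an interval. It contains $2$ by Lemma 1. It is relatively closed because $\mathcal M$ is closed and $m_t$ depends continuously on $t$. For the last statement take the polars of the cones $\mathcal M_{\alpha,\beta}\times\{0\}$ from Example 2. ∎

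**Remark 3.** Equation (5) is the geodesic equation of the $\alpha$-connections of information geometry, whose affine dependence on the parameter is well known [2]. This already explains the interval property when $\mathcal M\setminus\{0\}$ has a $C^2$ boundary and lies in one open orthant. Lemmas 4 and 5 remove the smoothness assumption, and Proposition 1 removes the restriction on position.

## 6. Projection on a polyhedral cone

The sign condition below is related to the description by Cottle and Veinott [4] of the polyhedra having a least element. Here the signs are measured relative to the points of each facet.

**Proposition 2.** *Let $\mathcal K$ be a pointed polyhedral cone and let $p<2$ (respectively, $p>2$). Then $p\in E(\mathcal K)$ if and only if the following holds: whenever $a$ generates an extreme ray of $\mathcal K$, $y\in\mathcal K^\circ$ and $\langle a,y\rangle=0$, at most one of the numbers $a_1y_1,\dots,a_ny_n$ is positive (respectively, negative).*

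*Proof.* The cone $\mathcal M$ has interior points, and its facets are the sets $\mathcal M\cap a^\perp$ with $a$ as in the statement. The condition says that at most one of the numbers $(t-1)a_iy_i$ is positive.

Suppose that two of them, with indices $j$ and $k$, are positive. Moving $y$ slightly, we may assume that it is in the relative interior of the facet. Put $v=e^j/a_j-e^k/a_k$. For small $\varepsilon>0$ the points $y\pm\varepsilon v$ belong to the facet, while (1) gives
$$\langle a,m_t(y-\varepsilon v,y+\varepsilon v)\rangle=\frac{t-1}2\Big(\frac1{a_jy_j}+\frac1{a_ky_k}\Big)\varepsilon^2+O(\varepsilon^4)>0 .$$
So $\mathcal M$ is not $t$-convex.

Conversely, assume the condition. Take a full point of $\mathcal M$ and normalize it to $\mathbf 1$; this does not change the products $a_iy_i$. Near $\mathbf 1$ the cone $\mathcal M$ is defined by the inequalities of the facets through $\mathbf 1$. Each has the form $y_i\le\sum_{j\ne i}c_jy_j$ with $c_j\ge0$ if $t>1$, and the reverse form if $t<1$. In the variables $x=y^{[t]}$ it compares $x_i$ with
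$$\Big(\sum_{j\ne i}c_jx_j^{1/t}\Big)^t .$$
On the positive orthant this function is concave for $t>1$ and convex for $t<1$. Hence $\mathcal M$ is locally $t$-convex, and Proposition 1 applies. ∎

**Theorem 3.** *The exponent set of a polyhedral cone $\mathcal K$ is one of*
$$\{2\},\qquad(1,2],\qquad[2,\infty),\qquad(1,\infty).$$
*All four occur in $\mathbb R^3$. The last one occurs if and only if $\mathcal K$ is generated by vectors with at most two nonzero coordinates.*

*Proof.* If $E(\mathcal K)\ne\{2\}$, we can replace $\mathcal M$ by its reduced cone, whose polar is pointed and polyhedral. The test of Proposition 2 depends only on the sign of $p-2$, which proves the first statement. The cones $\mathcal M_{\alpha,\beta}$ with $\alpha\in\{0,1\}$ and $\beta\in\{1,\infty\}$ are polyhedral and give the four cases.

If the generators of $\mathcal K$ have at most two nonzero coordinates, then $E(\mathcal K)=(1,\infty)$ by Assertion 1.

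Conversely, let $E(\mathcal K)=(1,\infty)$ and consider a facet of the reduced cone, with outer normal $a$. Either it lies in a coordinate hyperplane, or it contains a point $y$ without zero coordinates. In the latter case at most one product $a_iy_i$ is positive and at most one is negative. So in both cases $a$ has at most two nonzero coordinates. Together with the equations of Remark 2, this describes $\mathcal M$ by finitely many inequalities in at most two variables each. By the Farkas lemma their normals generate $\mathcal K$. ∎

**Remark 4.** The polar of a minimal wedge in the sense of [11] is $\operatorname{cone}\{a,b\}$, where $a,b$ are the normals of its two halfspaces. By Lemma 2 and Remark 2, the exponent set of the wedge is $(1,\infty)$ if $\operatorname{span}\{a,b\}$ has a basis with disjoint supports, and is $\{2\}$ otherwise.

## 7. Cones with a convex kernel for every exponent

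By the *pieces* of $\mathcal M$ we mean the closed convex cones $\{|y|:y\in\mathcal M\cap\mathcal O\}\subseteq\mathbb R^n_+$, where $\mathcal O$ runs over the closed orthants.

**Proposition 3.** *Let $\mathcal K$ be a closed convex cone.*

1. *$(1,2]\subseteq E(\mathcal K)$ if and only if every piece of $\mathcal K^\circ$ is closed under the operation $u\vee v$.*
2. *$[2,\infty)\subseteq E(\mathcal K)$ if and only if every piece of $\mathcal K^\circ$ is closed under the operation $\sqrt{uv}$.*

*Proof.* For $u,v\ge0$, the mean $m_t(u,v)$ tends to $u\vee v$ as $t\to\infty$ and to $\sqrt{uv}$ as $t\to0$. So both conditions are necessary.

Suppose that a piece is closed under maxima. Let $u,v$ belong to it and let $t>1$. For each $i$ choose $\alpha_i,\beta_i\ge0$ with
$$\|(\alpha_i,\beta_i)\|_{t'}=1,\qquad \alpha_iu_i+\beta_iv_i=(u_i^t+v_i^t)^{1/t}.$$
By Hölder's inequality, $(u^t+v^t)^{1/t}=\bigvee_i(\alpha_iu+\beta_iv)$, and this vector belongs to the piece. So the piece is $t$-convex, and Theorem 1 gives statement 1.

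Suppose that the pieces are closed under geometric means. By iteration and closedness, $\mathcal M$ satisfies the hypothesis of Lemma 4 with $t=0$. Thus $(C_0)$ holds. Since $(C_1)$ also holds, we get $(C_t)$ for $0<t<1$, and Theorem 1 gives statement 2. ∎

**Definition 4.** Write $s^+=\max\{s,0\}$. A *monomial inequality* is an inequality of the form
$$(\epsilon_0y_{i_0})^+\le c\,\prod_{j=1}^k\big((\epsilon_jy_{i_j})^+\big)^{\alpha_j},\tag{6}$$
where $\epsilon_j=\pm1$, $c\ge0$, $\alpha_j>0$ and $\alpha_1+\dots+\alpha_k=1$.

This class is preserved by invertible diagonal maps. Every homogeneous linear inequality in at most two variables is equivalent to a system of monomial inequalities. Indeed, $r\le s$ means that $r^+\le s^+$ and $(-s)^+\le(-r)^+$, and an inequality in one variable is the case $c=0$.

**Theorem 4.** *For a closed convex cone $\mathcal K\subseteq\mathbb R^n$ the following assertions are equivalent:*

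1. *$\ker(P^p_{\mathcal K})$ is convex for every $p\in(1,\infty)$.*
2. *Every piece of $\mathcal K^\circ$ is closed under maxima and geometric means.*
3. *$\mathcal K^\circ$ is the solution set of a family of monomial inequalities.*

*In this case $\ker(P^p_{\mathcal K})$ is defined by the same family, with each constant $c$ replaced by $c^{1/(p-1)}$.*

*Proof.* The equivalence 1⇔2 is Proposition 3, and the final statement follows from Lemma 1.

3⇒2. On a closed orthant each function $(\epsilon y_i)^+$ equals either $|y_i|$ or $0$. So (6) is either vacuous there or takes the form $|y_{i_0}|\le\tilde c\prod_j|y_{i_j}|^{\alpha_j}$ with $\tilde c\ge0$. Such an inequality is preserved by both operations.

1⇒3. The equations in Remark 2 involve at most two variables each, so we may assume that $\mathcal M$ has interior points. Let $x\notin\mathcal M$. We seek a monomial inequality which holds on $\mathcal M$ and fails at $x$. By the observation following Definition 4, we may assume that

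(∗) $x$ satisfies every homogeneous linear inequality in at most two variables which is valid on $\mathcal M$.

The segments joining $x$ to interior points of $\mathcal M$ meet $\operatorname{bdr}\mathcal M$ in a nonempty relatively open set $\mathcal W$. Every outer normal $a$ at a point of $\mathcal W$ satisfies $\langle a,x\rangle>0$. If the coordinate hyperplanes covered $\mathcal W$, one of them would contain a nonempty relatively open part of $\mathcal W$. It would then support $\mathcal M$ there, contrary to (∗). Hence $\mathcal W$ contains a smooth point without zero coordinates. Normalize this point to $\mathbf 1$, and let $a$ be an outer normal there, so that $\sum_i a_i=0$.

We claim that $a$ has only one positive coordinate. Suppose that $a_j,a_k>0$ with $j\ne k$. Put $v=e^j/a_j-e^k/a_k$ and $b=a/\|a\|^2$. For small $\varepsilon>0$, both points $\mathbf 1+\varepsilon(\pm v-b)$ lie in $\mathcal M\cap\mathbb R^n_+$. By assertion 2, so does their maximum $\mathbf 1+\varepsilon(|v|-b)$. But its inner product with $a$ is $\varepsilon>0$, a contradiction.

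Thus there are an index $i$, a set $J\not\ni i$ and numbers $\alpha_j>0$ with $\sum_{j\in J}\alpha_j=1$ such that, after scaling, $\langle a,y\rangle=y_i-\sum_{j\in J}\alpha_jy_j$. In particular,
$$x_i>\sum_{j\in J}\alpha_jx_j.\tag{7}$$
Let $y\in\mathcal M$. Differentiating $\langle a,m_t(\mathbf 1,y;\lambda)\rangle\le0$ at $\lambda=0$, we obtain
$$y_i^{[t]}\le\sum_{j\in J}\alpha_jy_j^{[t]}\qquad\text{for every }t>0 .$$
Suppose that $y_i>0$ and let $t\to0$. First we get $1\le\sum_j\alpha_j\operatorname{sgn}y_j$, so $y_j>0$ for all $j\in J$. Then the convergence of power means to the geometric mean gives $y_i\le\prod_jy_j^{\alpha_j}$. Therefore
$$y_i^+\le\prod_{j\in J}(y_j^+)^{\alpha_j}\qquad\text{for all }y\in\mathcal M.\tag{8}$$

It remains to see that $x$ violates (8). Fix $j\in J$. By (8), the projection of $\mathcal M$ on the $(y_i,y_j)$-plane misses the quadrant $y_i>0>y_j$. Separation gives an inequality $\beta y_i\le\delta y_j$ on $\mathcal M$, with $\beta,\delta\ge0$ not both zero. Since $\mathbf 1\in\mathcal M$, we have $\beta\le\delta$. So (∗) yields $x_j\ge\theta_jx_i$ with $\theta_j=\beta/\delta\in[0,1]$.

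If $x_i\le0$, it follows that $x_j\ge x_i$ for all $j\in J$, contradicting (7). Hence $x_i>0$, and then $x_j\ge0$ for all $j\in J$. By (7) and the inequality between the arithmetic and geometric means, $x$ violates (8). ∎

**Remark 5.** Within the positive orthant and in logarithmic coordinates, the implication 2⇒3 is akin to the representation of convex, monotone, additively homogeneous maps by stochastic vectors; see [1]. Theorem 4 provides one system of inequalities for all orthants together.

**Corollary 1.** *The following assertions are equivalent:*

1. *$\ker(P^p_{\mathcal K})=\ker(P^q_{\mathcal K})$ for two different exponents $p,q$.*
2. *$\ker(P^p_{\mathcal K})=\mathcal K^\circ$ for every $p\in(1,\infty)$.*
3. *$\mathcal K^\circ$ is the solution set of a family of monomial inequalities with constants $c\in\{0,1\}$.*

*Proof.* The implications 3⇒2⇒1 are immediate. Assume 1. Then $\mathcal M^{[\tau]}=\mathcal M$ for some $\tau\ne1$, so $\mathcal M$ is $\tau^k$-convex for every integer $k$. Theorem 2 gives $E(\mathcal K)=(1,\infty)$, and by Theorem 4 the cone $\mathcal M$ is defined by inequalities (6).

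If (6) holds on $\mathcal M$ with the constant $c$, then it holds with $c^{\tau^k}$ for every $k$. In the limit it holds with the constant $1$ if $c\ge1$, and with $0$ if $c<1$. The new inequalities imply the old ones, so they too define $\mathcal M$. ∎

**Example 3.** Given distinct points $b^1,\dots,b^n\in\mathbb R^d$, consider the vectors $y\in\mathbb R^n_+$ which satisfy $y_i\le\prod_jy_j^{\alpha_j}$ whenever $b^i=\sum_j\alpha_jb^j$ is a convex combination. They form the dual of the SAGE cone of signomial optimization (see [6]). By Corollary 1, the $\ell_p$-projections onto a SAGE cone all have the same convex kernel.

## 8. Function spaces and matrix spaces

The Mazur map acts pointwise on real functions, so Definition 1 makes sense in $L^q(\mu)$ for any measure $\mu$.

**Theorem 5.** *Let $\mathcal M\subseteq L^q(\mu)$, $1\le q\le\infty$, be a closed convex cone. The set of $t>0$ for which $\mathcal M$ is $t$-convex is an interval.*

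*Proof.* Let $\mathcal M$ be $t$-convex. It suffices to prove that it is $s$-convex for every $s$ between $1$ and $t$.

Let $\mathcal F$ be the smallest convex cone of functions on $\mathbb R^2$ which contains the two coordinate functions and is $t$-convex. Its elements are obtained from the coordinates by finitely many nonnegative linear combinations and operations $m_t$. Hence each $g\in\mathcal F$ is positively homogeneous and nondecreasing in both variables, and $g(u,v)\in\mathcal M$ whenever $u,v\in\mathcal M$.

Let $\Gamma_k$ be the grid of mesh $1/k$ in $[-1,1]^2$. The closure of $\mathcal F|_{\Gamma_k}$ is a closed convex cone in $\mathbb R^{\Gamma_k}$ which is $t$-convex. By Theorem 2 and Lemma 1 it is $s$-convex. So some $g_k\in\mathcal F$ differs from the function $m_s(\cdot,\cdot)$ by at most $1/k$ on $\Gamma_k$.

Since $g_k$ is monotone and $m_s$ is uniformly continuous on the square, $g_k\to m_s$ uniformly there. By homogeneity,
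$$|g_k(u,v)-m_s(u,v)|\le\varepsilon_k\,(|u|\vee|v|),\qquad\varepsilon_k\to0 .$$
Hence $m_s(u,v)\in\mathcal M$ for all $u,v\in\mathcal M$. For a cone this is $s$-convexity. ∎

**Corollary 2.** *Let $1<p<\infty$, and suppose that the metric projection of $L^p(\mu)$ onto a closed convex cone $\mathcal K$ has a convex kernel $\mathcal R$. Then, for every $r$ between $p$ and $p'$, the Mazur image $\mathcal R^{[p/r]}\subseteq L^r(\mu)$ is convex.*

*Proof.* The proof of Lemma 1 gives $\mathcal R=\mathcal M^{[p'/p]}$, where $\mathcal M\subseteq L^{p'}(\mu)$ is the polar of $\mathcal K$. Thus $\mathcal R^{[p/r]}=\mathcal M^{[p'/r]}$, and $p'/r$ lies between $1$ and $p'/p$. ∎

Finally, consider real symmetric matrices with the trace inner product and the Schatten $p$-norm, which is the $\ell_p$-norm of the eigenvalues. The gradient of $\frac1p\|X\|_p^p$ is $X^{[p-1]}$, defined by functional calculus. So Lemma 1 remains true. Theorem 2, however, does not.

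**Proposition 4.** *There is a closed convex cone of symmetric $5\times5$ matrices such that the projection onto it in the Schatten $p$-norm has a convex kernel for $p=4/3$ and $p=2$, but not for $p=3/2$.*

*Proof.* We construct a compact convex set $\mathcal C$ of positive definite $4\times4$ matrices such that $\mathcal C^{[3]}$ is convex and $\mathcal C^{[2]}$ is not. The polar of $\{s(Y\oplus1):s\ge0,\ Y\in\mathcal C\}$ is then the required cone.

Put
$$Y_0=\operatorname{diag}(1,10,1,1),\qquad N=\operatorname{diag}(-2,0,1,1),\qquad H=\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus\begin{pmatrix}2&0\\0&-2\end{pmatrix}.$$
Note that $\langle N,H\rangle=0$. For $\kappa>0$ define a quadratic form by $Q(sH+U)=s^2+\kappa\|U\|^2$, where $U\perp H$, and let
$$g(Y)=\langle N,Y-Y_0\rangle+Q(Y-Y_0),\qquad\mathcal C=\{Y:\ g(Y)\le0,\ \|Y-Y_0\|^2\le\delta\}.$$

For $t=2,3$ the map $Y\mapsto Y^t$ is a diffeomorphism of the set of positive definite matrices. So each symmetric $V$ determines a curve
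$$Y(\varepsilon)=Y_0+\varepsilon V+\varepsilon^2W_t(V)+O(\varepsilon^3)$$
along which $Y(\varepsilon)^t$ is affine in $\varepsilon$. Up to an invertible linear substitution and a factor $2$, the Hessian of $X\mapsto g(X^{1/t})$ at $Y_0^t$ is the quadratic form
$$q_t(V)=\langle N,W_t(V)\rangle+Q(V).$$
The coefficient of $\varepsilon^2$ in $Y(\varepsilon)^t$ vanishes. For $i=1,3,4$ this gives
$$W_2(V)_{ii}=-\tfrac12(V^2)_{ii},\qquad W_3(V)_{ii}=-\tfrac13\big(2V^2+VY_0V\big)_{ii}.$$
Since $H^2=\operatorname{diag}(1,1,4,4)$ and $HY_0H=\operatorname{diag}(10,1,4,4)$, we obtain $q_2(H)=-2$ and $q_3(H)=1$.

As $q_3(H)>0$, we can fix $\kappa$ so large that $q_3$ is positive definite. The function $\|X^{1/3}-Y_0\|^2$ also has a positive definite Hessian at $Y_0^3$. Thus both functions defining $\mathcal C^{[3]}$ are convex on a ball about $Y_0^3$. For small $\delta>0$, the convex set $\mathcal C$ consists of positive definite matrices and $\mathcal C^{[3]}$ lies in that ball. Hence $\mathcal C^{[3]}$ is convex.

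Along the curve with $t=2$ and $V=H$ we have $g(Y(\varepsilon))=-2\varepsilon^2+O(\varepsilon^3)$. So, for small $\varepsilon>0$, the matrices $Y(\pm\varepsilon)^2$ are interior points of $\mathcal C^{[2]}$. Their midpoint $Y_0^2$ is a boundary point, because $g(Y_0)=0$ and $\nabla g(Y_0)=N\ne0$. Therefore $\mathcal C^{[2]}$ is not convex. ∎

## References

[1] M. Akian and S. Gaubert. Spectral theorem for convex monotone homogeneous maps, and ergodic control. *Nonlinear Anal.* 52, 637–679, 2003.

[2] S. Amari and H. Nagaoka. *Methods of Information Geometry.* American Mathematical Society and Oxford University Press, 2000.

[3] T. Ando. Contractive projections in $L_p$ spaces. *Pacific J. Math.* 17, 391–405, 1966.

[4] R. W. Cottle and A. F. Veinott, Jr. Polyhedral sets having a least element. *Math. Programming* 3, 238–249, 1972.

[5] O. P. Ferreira and S. Z. Németh. Generalized projections onto convex sets. *J. Global Optim.* 52, 831–842, 2012.

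[6] L. Katthän, H. Naumann and T. Theobald. A unified framework of SAGE and SONC polynomials and its duality theory. arXiv:1903.08966, 2019.

[7] A. A. Khan, D. Kong and J. Li. Dual and generalized dual cones in Banach spaces. *Optim. Lett.* 19, 389–412, 2025.

[8] J. J. Moreau. Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *C. R. Acad. Sci. Paris* 255, 238–240, 1962.

[9] A. B. Németh. In which Banach spaces is the polar of every convex cone convex. arXiv:2507.22739, 2025.

[10] A. B. Németh. The metric geometry of subspaces and convex cones of the Banach space revisited. arXiv:2511.19382, 2025.

[11] A. B. Németh and S. Z. Németh. About the kernel of the strongly quasiconvex function generated projection. *Optimization* 75, 3273–3293, 2026. Statement numbers refer to arXiv:2504.20773.

[12] A. Ohara and H. Ishi. Doubly autoparallel structure on the probability simplex. In *Information Geometry and Its Applications*, Springer, 2018.

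[13] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[14] F. A. Valentine. *Convex Sets.* McGraw-Hill, 1964.
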